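\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\TT{\mathbb{T}} \def\NN{\mathbb{N}} \def\ZN{\mathbb{Z}} \def\RN{\mathbb{R}}
\def\RNc{\mathbb{R}_{\mathrm{c}}}
\def\C{\mathcal{C}} \def\W{\mathcal{A}} \def\U{\mathcal{U}} \def\K{\mathcal{K}}
\def\d{\,\mathrm{d}}
\def\leT{\leq_{\mathrm{T}}} \def\eqT{\equiv_{\mathrm{T}}}
\def\dimH{\dim_{\mathrm{H}}}
\def\vx{\mathbf{x}} \def\vu{\mathbf{u}} \def\vv{\mathbf{v}} \def\vy{\mathbf{y}}
\def\vg{\mathbf{g}} \def\vb{\mathbf{b}}
\def\mA{\mathbf{A}} \def\mB{\mathbf{B}} \def\mE{\mathbf{E}} \def\mI{\mathbf{I}}
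\def\mL{\mathbf{L}} \def\mM{\mathbf{M}} \def\mN{\mathbf{N}} \def\mP{\mathbf{P}} \def\mQ{\mathbf{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hard}{Hard}
\DeclareMathOperator{\Easy}{Easy}

\begin{document}

\title{When Linear Differential-Algebraic Equations with Constant Coefficients Admit Solutions That Are Non-Computable at Every Interior Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Pohl, Poor and Fitzek recently constructed computable inputs for which the solution of a singular linear differential-algebraic equation (LDAE) is non-computable at one prescribed time. We determine how far this failure can spread.
We consider continuous solutions of LDAEs with constant computable coefficients, a computable initial value, and a matrix pencil of full column rank, for instance a regular pencil. Let $\rho$ be the number of Jordan blocks at infinity of size at least two.
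If $\rho=0$, every admissible computable input has a computable solution; thus the earlier theorem does not hold for index one.
If $\rho=1$, there is a computable input for which the state computes the halting problem at all times outside a set of Hausdorff dimension zero, but for every admissible computable input the state is computable at a dense set of computable times.
If $\rho\geq2$, there is a computable input for which the state computes the halting problem at \emph{every} interior time.
We prove the corresponding trichotomy for inputs of class $\C^k$. For index $m\geq2$ we also give sharp dimension bounds in terms of the regularity of the $(m-1)$-th derivative of the input.
\end{abstract}

\begin{IEEEkeywords}
Differential-algebraic equations, Turing computability, halting problem, Hausdorff dimension
\end{IEEEkeywords}

\section{Introduction}

We study initial value problems for \emph{linear differential-algebraic equations (LDAEs)}
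\begin{equation}
\label{equ:LDAE}
(\mE\vx)'(t)=\mA\vx(t)+\vu(t),\quad t\in[0,T],\qquad \vx(0)=\vx_0 .
\end{equation}
The matrices $\mE,\mA\in\RN^{q\times n}$, the vector $\vx_0\in\RN^n$ and the number $T>0$ are computable, and the \emph{input} $\vu$ is continuous. A \emph{solution} is a continuous function $\vx$ such that $\mE\vx$ is continuously differentiable and \eqref{equ:LDAE} holds. An input is \emph{admissible} if a solution exists. We assume that $\lambda\mE-\mA$ has full column rank for some $\lambda\in\RN$. This covers all regular pencils and makes the solution unique.

Equations of this type describe electrical networks and constrained mechanical systems \cite{KM}. To simulate one reliably, a computer has to approximate the state $\vx(t)$ to any requested accuracy. Two cases have been studied.

\emph{a) Regular LDAEs:} For invertible $\mE$, the variation of constants formula shows that computable inputs have computable solutions.

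\emph{b) Singular LDAEs:} For singular $\mE$, the solution can involve derivatives of $\vu$. Boche, Pohl, Poor and Fitzek \cite[Theorem~10]{BPPF} state that for a regular pencil of index $m\geq1$ there is an admissible computable input of class $\C^{m-1}$ for which $\vx(T/2)$ is not computable. In their construction, the $(m-1)$-th derivative of the critical input component is absolutely continuous, has an absolutely convergent Fourier series, and is computable in $H^{1/2}$.

Their solution is computable at every computable time other than $T/2$. A simulation that skips this one instant meets no non-computable state. This leads to the following

\begin{question}
\label{que:main}
At how many times can the solution for a single computable input fail to be computable? Can it fail at every $t\in(0,T)$?
\end{question}

The answer is not determined by the index. It depends on the number $\rho_k$ of Jordan blocks at infinity whose size exceeds $k$. For admissible computable inputs of class $\C^k$, $k\geq1$, Theorem~\ref{thm:Main} gives three cases.
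\begin{itemize}
\item If $\rho_k=0$, the solution is always computable.
\item If $\rho_k=1$, there is an input for which $\vx(t)$ computes the halting problem for all $t$ outside a set of Hausdorff dimension zero. This exceptional set can never be countable, and it always contains a dense set of computable times.
\item If $\rho_k\geq2$, there is an input for which $\vx(t)$ computes the halting problem for every $t\in(0,T)$.
\end{itemize}
For $m\geq2$ and $k=m-1$ we are in the second or third case, so the single time of \cite{BPPF} is replaced by all times outside a set of dimension at most zero. For $m=1$ the statement in \cite{BPPF} is incorrect, as the equation $0=x+u$ shows.

Theorem~\ref{thm:Regularity} treats more regular inputs, for $m\geq2$. With all the regularity listed in b), the solution can be non-computable at every rational time in $(0,T)$ simultaneously, but never at every computable time. If $\vu^{(m-1)}\in H^s$ with $0<s\leq1/2$, the times $t$ at which $\vx(t)$ cannot be computed from $t$ form a set of dimension at most $1-2s$. This bound is attained for every computable $s$.

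The underlying phenomenon goes back to Myhill \cite{Myhill}, who found a computable function with a continuous non-computable derivative. Weighting a series by an enumeration of the halting problem, and decoding it by waiting for the partial sums to converge, is a standard technique of Pour-El and Richards \cite{PR}. Pour-El and Zhong \cite{PZ} obtained solutions of the wave equation that are non-computable in every neighborhood within a given compact set. Boche and Pohl studied non-computable outputs of linear time-invariant systems \cite{BP20} and classified the first derivative in the Zheng--Weihrauch hierarchy \cite{BP22}. Our positive result for $\rho_k=1$ is related to the effective mean value theorem of Hardin and Velleman \cite{HV}. Our upper bound for Sobolev inputs refines, in this setting, the fact that $L^1$-computable functions can be evaluated almost everywhere \cite{PRS}. The exponent $1-2s$ is the classical one for exceptional sets of Sobolev functions \cite{AH}.

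Sections~\ref{sec:Notation} and~\ref{sec:Computability} fix notation. Section~\ref{sec:LDAE} describes the solutions of \eqref{equ:LDAE}. Section~\ref{sec:Main} derives the main results from two lemmas, and Section~\ref{sec:Extensions} adds two complements. The two lemmas are proved in Sections~\ref{sec:ProofSignals} and~\ref{sec:ProofLimits}.

\section{General Notation}
\label{sec:Notation}

Rescaling time only replaces $\mE$ by $\mE/T$, so from now on $T=1$ and $\TT=[0,1]$. We write $\NN=\{0,1,2,\dots\}$, and $|\cdot|$ denotes the Euclidean norm or the length of an interval. Intervals have positive length. The left and right halves of an interval $J$ are $J^-$ and $J^+$.

For $\vg\in\C(\TT,\RN^d)$ we denote repeated primitives and means by
\[
\vg^{[0]}=\vg,\qquad \vg^{[j+1]}(t)=\int_0^t\vg^{[j]}(\tau)\d\tau,\qquad \langle\vg\rangle_J=\frac1{|J|}\int_J\vg(\tau)\d\tau .
\]
With the Fourier coefficients $\widehat\vg(j)=\int_0^1\vg(t)e^{-2\pi\mathrm{i}jt}\d t$, the \emph{Wiener algebra} $\W$ and the \emph{Sobolev spaces} $H^s$, $s>0$, are defined by the norms
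\[
\|\vg\|_{\W}=\sum_{j\in\ZN}|\widehat\vg(j)|,\qquad \|\vg\|_{H^s}^2=\sum_{j\in\ZN}(1+|j|)^{2s}|\widehat\vg(j)|^2 .
\]
Thus $H^{1/2}$ is the space of functions of finite Dirichlet energy used in \cite{BPPF}.

We use two standard facts about the Hausdorff dimension $\dimH$ \cite{Falconer}.
\begin{itemize}
\item \emph{Covering principle:} If intervals $J_i$ satisfy $\sum_i|J_i|^\alpha<\infty$, then the set of points lying in infinitely many $J_i$ has dimension at most $\alpha$.
\item \emph{Mass distribution principle:} If a probability measure $\mu$ satisfies $\mu(J)\leq C|J|^\alpha$ for all intervals $J$, then every set of full $\mu$-measure has dimension at least $\alpha$.
\end{itemize}

\section{Computability Analysis}
\label{sec:Computability}

\subsection{Computable numbers and functions}

We follow \cite{PR,Weihrauch}. A real number is \emph{computable} if a Turing machine, given $M$, returns a rational number within $2^{-M}$ of it. These numbers form the field $\RNc$. A continuous function on $\TT$ is \emph{computable} if a machine, given $M$, returns a rational polynomial within $2^{-M}$ of it in the maximum norm. Approximation by trigonometric polynomials with computable coefficients in the norm of $H^s$ defines the class $H^s_{\mathrm c}$. A sequence is computable if one machine serves all of its members. Vectors and matrices are treated entrywise.

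Primitives and maxima of computable functions are computable. A true strict inequality between computable numbers can be verified in finite time. Hence rational parameters that satisfy finitely many such inequalities can be found by search whenever they exist.

\begin{remark}
In \cite{BPPF}, computable continuous functions are defined through trigonometric polynomials, which forces $f(0)=f(1)$. The usual definition above agrees with that one on such functions.
\end{remark}

\subsection{Relative computability}

Let $y$ and $z$ be finite tuples of real numbers and subsets of $\NN$. We write $y\leT z$, and say that $z$ \emph{computes} $y$, if some oracle machine produces approximations of $y$ of any requested accuracy from any such approximations of $z$. For a set, this means deciding membership. We write $y\eqT z$ if $y\leT z$ and $z\leT y$.

Let $K\subset\{1,2,\dots\}$ be the halting problem, and fix a computable bijection $a:\NN\to K$. Note that $a(\nu)\to\infty$. We put
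\[
\K=\{t\in\TT: K\leT t\}.
\]
We give $\{0,1\}^\NN$ the fair coin measure and need the following classical theorem (see \cite[Section~8.12]{DH}).

\begin{proposition}[de Leeuw--Moore--Shannon--Shapiro; Sacks]
\label{prop:Sacks}
Almost no $\omega\in\{0,1\}^\NN$ computes $K$.
\end{proposition}

\begin{definition}
A function $\vg$ is \emph{computable on a Cantor set in the interval $I$} if there is a computable injection $\gamma:\{0,1\}^\NN\to I$ such that $\vg\circ\gamma$ is computable.
\end{definition}

\begin{remark}
The inverse of such a $\gamma$ is computable, so $\vg(\gamma(\omega))\leT\omega\eqT\gamma(\omega)$. Taking $\omega$ computable gives a computable $t\in I$ with computable $\vg(t)$. By Proposition~\ref{prop:Sacks}, there are also continuum many $t\in I\setminus\K$ with $\vg(t)\leT t$.
\end{remark}

\subsection{Functions with a computable primitive}

The next lemma is well known; compare \cite[Chapter~1]{PR}.

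\begin{lemma}
\label{lem:Primitive}
Let $\vg\in\C(\TT,\RN^d)$ have a computable primitive $\vg^{[1]}$. Then $\vg(t)\leT(t,K)$ for every $t\in\TT$. If $\vg$ is H\"older continuous, in particular if $\vg\in\C^1$, then $\vg$ is computable.
\end{lemma}

\begin{IEEEproof}
Let $\vg_\nu(t)$ be the mean of $\vg$ over the interval of length $2^{-\nu}$ with left endpoint $(1-2^{-\nu})t$. This interval lies in $\TT$ and contains $t$. So $\{\vg_\nu\}$ is a computable sequence that converges uniformly to $\vg$. For H\"older continuous $\vg$ the convergence is geometric, hence effective. In general, $K$ decides whether there is a $\nu'>\nu$ with $\|\vg_{\nu'}-\vg_\nu\|_\infty>2^{-M}$. So, given $M$, it finds a $\nu$ with $\|\vg-\vg_\nu\|_\infty\leq2^{-M}$.
\end{IEEEproof}

\section{Singular LDAEs}
\label{sec:LDAE}

\subsection{Canonical form}

The assumptions of the first paragraph of the introduction are in force throughout. Let $\mN_\ell$ be the $\ell\times\ell$ matrix with ones on the superdiagonal and zeros elsewhere. The following consequence of Kronecker's theorem is proved in the Appendix.

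\begin{theorem}
\label{thm:Canonical}
There are invertible computable matrices $\mP,\mQ$ such that
\begin{equation}
\label{equ:Canonical}
\mP^{-1}\mE\mQ=\diag(\mE_{\mathrm a},\mN),\qquad \mP^{-1}\mA\mQ=\diag(\mA_{\mathrm a},\mI),
\end{equation}
where $\mE_{\mathrm a}$ is injective and $\mN=\diag(\mN_{\ell_1},\dots,\mN_{\ell_r})$. Either part may be absent. The sizes $\ell_i$ are those of the Jordan blocks at infinity in the Kronecker form of $\lambda\mE-\mA$.
\end{theorem}

\begin{definition}
The \emph{index} of \eqref{equ:LDAE} is $m=\max_i\ell_i$, with $m=0$ if $r=0$. For $k\geq1$ we put
\[
\rho_k=\#\{i:\ell_i>k\}.
\]
For $k\geq0$, $\U_k$ denotes the set of admissible computable inputs of class $\C^k$.
\end{definition}

Thus $\rho_k\geq1$ if and only if $k\leq m-1$. Membership in $\U_k$ does not require the derivatives of the input to be computable.

\subsection{General solution}

Each sufficiently long block contributes at most one non-computable coordinate to the solution.

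\begin{lemma}
\label{lem:Structure}
Let $\vu\in\U_k$ with $k\geq0$, and put $\rho=\rho_{\max\{k,1\}}$.
\begin{enumerate}
\item The solution is unique and has the form $\vx=\vy+\sum_{i=1}^{\rho}g_i\vv_i$. Here $\vy$ is a computable function, the $\vv_i$ are computable vectors, and the $g_i$ are continuous scalar functions with computable primitives.
\item If $m\geq2$ and $k=m-1$, then $\vu,\dots,\vu^{(m-2)}$ are computable, and $\vx=\vy+\mM\vu^{(m-1)}$ with a computable function $\vy$ and a computable matrix $\mM$ of rank $\rho_{m-1}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Split $\mQ^{-1}\vx=(\vx_{\mathrm a},\vx_{\mathrm b})$ and $\mP^{-1}\vu=(\vu_{\mathrm a},\vu_{\mathrm b})$ according to \eqref{equ:Canonical}. The matrix $\mE_{\mathrm a}$ has a computable left inverse $\mL$. So $\vx_{\mathrm a}=\mL\mE_{\mathrm a}\vx_{\mathrm a}$ is of class $\C^1$ and solves $\vx_{\mathrm a}'=\mL\mA_{\mathrm a}\vx_{\mathrm a}+\mL\vu_{\mathrm a}$ with a computable initial value. By variation of constants, it is unique and computable.

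Now consider a block of size $\ell$. Let $z_1,\dots,z_\ell$ and $f_1,\dots,f_\ell$ be the corresponding entries of $\vx_{\mathrm b}$ and $\vu_{\mathrm b}$. Then $z_2,\dots,z_\ell\in\C^1$, and
\begin{equation}
\label{equ:Block}
z_\ell=-f_\ell,\qquad z_j=z_{j+1}'-f_j\quad(1\leq j<\ell).
\end{equation}
These relations determine the $z_j$, and $z_\ell$ is computable. If $z_{j+1}$ is computable, then $z_j$ has a computable primitive. For $j\geq2$ we have $z_j\in\C^1$, so $z_j$ is then computable by Lemma~\ref{lem:Primitive}. By downward induction, $z_2,\dots,z_\ell$ are computable and $z_1$ has a computable primitive.

If $\ell=1$, then $z_1=-f_1$ is computable. If $2\leq\ell\leq k$, then \eqref{equ:Block} gives $z_1\in\C^{k-\ell+1}\subset\C^1$, and $z_1$ is again computable. Only the first coordinates of the other $\rho$ blocks remain. They are the $g_i$, and the $\vv_i$ are the matching columns of $\mQ$.

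2) Repeated use of Lemma~\ref{lem:Primitive} shows that $\vu',\dots,\vu^{(m-2)}$ are computable. By \eqref{equ:Block}, $\vx_{\mathrm b}=-\sum_{j=0}^{m-1}\mN^j\vu_{\mathrm b}^{(j)}$. So the claim holds with $\mM=-\mQ\diag(\mathbf 0,\mN^{m-1})\mP^{-1}$, whose rank is the number of blocks of size $m$.
\end{IEEEproof}

By Lemmas~\ref{lem:Primitive} and~\ref{lem:Structure}, we always have $\vx(t)\leT(t,K)$. We name the two extreme possibilities.

\begin{definition}
Let $\vu\in\U_0$ have the solution $\vx$. A time $t\in\TT$ is \emph{easy} if $\vx(t)\leT t$, and \emph{hard} if $\vx(t)\eqT(t,K)$.
\end{definition}

\begin{remark}
At a hard time, $\vx(t)\notin\RNc^n$. A computable time is easy exactly if $\vx(t)\in\RNc^n$. Every time in $\K$ is easy, and no time outside $\K$ is both easy and hard.
\end{remark}

\subsection{A simple example}

The equations $z_2'=z_1+f_1$ and $0=z_2+f_2$ describe a unit capacitor in parallel with a current source and an ideal voltage source. They form one block $\mN_2$. A network of $r$ uncoupled copies has index $2$ for every $r\geq1$, whereas $\rho_1=r$. We will see that one copy and two copies behave differently. The resonant circuit used as an example in \cite{BPPF} has index $1$, so by Lemma~\ref{lem:Structure} its solution is computable for every admissible computable input.

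\section{Non-computable Solutions of LDAEs}
\label{sec:Main}

For a function $\vg\in\C(\TT,\RN^d)$, put
\[
\Hard(\vg)=\{t\in\TT:K\leT(t,\vg(t))\},\qquad \Easy(\vg)=\{t\in\TT:\vg(t)\leT t\}.
\]
Our results rest on two lemmas. The first provides functions for which $\Hard(\vg)$ is large.

\begin{lemma}
\label{lem:Signals}
Let $\{\tau_i\}_{i\geq1}$ be a computable sequence in $(0,1)$. For each of the following items, there is a continuous function on $\TT$ that vanishes at $0$, has a computable primitive, and has the stated properties.
\begin{enumerate}
\item $\vg$ is $\RN^2$-valued, $\vg\in\W$, and one oracle machine computes $K$ from $(t,\vg(t))$ for all $t\in(0,1)$.
\item $g$ is scalar and $\dimH(\TT\setminus\Hard(g))=0$.
\item $g$ is scalar, $g\in\W$, and $\Hard(g)$ has full Lebesgue measure.
\item $g$ is scalar and absolutely continuous, and $g\in\W\cap H^{1/2}_{\mathrm c}$.
\item For a given computable $s\in(0,1/2)$: $g$ is scalar, $g\in H^s_{\mathrm c}$, and $\dimH\big((I\cap\Hard(g))\setminus\K\big)\geq1-2s$ for every interval $I\subset\TT$.
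\end{enumerate}
In 2)--5), moreover, $\tau_i\in\Hard(g)$ for all $i$.
\end{lemma}

The second lemma shows that these constructions cannot be pushed further.

\begin{lemma}
\label{lem:Limits}
Let $\vg\in\C(\TT,\RN^d)$ have a computable primitive, and let $I\subset\TT$ be an interval.
\begin{enumerate}
\item If $d=1$, then $\vg$ is computable on a Cantor set in $I$.
\item If $d=1$ and $\vg\in\W$, then $\dimH\big((I\cap\Easy(\vg))\setminus\K\big)=1$.
\item Suppose that for some $p\geq1$ and $\sigma,C>0$,
\begin{equation}
\label{equ:Modulus}
\int_0^{1-h}|\vg(t+h)-\vg(t)|^p\d t\leq Ch^\sigma\qquad\text{for all }h\in(0,1).
\end{equation}
Then $\vg$ is computable on a Cantor set in $I$. If $\sigma\leq1$, then $\dimH(\TT\setminus\Easy(\vg))\leq1-\sigma$. If $\sigma>1$, then $\vg$ is computable.
\end{enumerate}
\end{lemma}

\subsection{From functions to solutions}

We now build a given function into a solution. One extra term lets the state reveal the time.

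\begin{lemma}
\label{lem:Transfer}
Let $k\geq1$ and $1\leq d\leq\rho_k$. Let $\vg\in\C(\TT,\RN^d)$ have a computable primitive and satisfy $\vg(0)=\mathbf 0$. Then there is a $\vu\in\U_k$ such that $\vu,\dots,\vu^{(k-1)}$ are computable,
\[
\vu^{(k)}=\vb+\mB\vg
\]
for a computable vector $\vb$ and a computable matrix $\mB$, and $\vx(t)\eqT(t,\vg(t))$ for all $t\in\TT$, by machines that do not depend on $t$. In particular, the set of hard times is $\Hard(\vg)$.
\end{lemma}

\begin{IEEEproof}
Choose $d$ blocks of size greater than $k$. Let $\vv_{i,0},\dots,\vv_{i,k}$ be the columns of $\mQ$ that belong to the first $k+1$ coordinates of the $i$-th of them. By \eqref{equ:Canonical},
\[
\mE\vv_{i,0}=\mathbf 0,\qquad \mE\vv_{i,j+1}=\mA\vv_{i,j}\quad(0\leq j<k).
\]
Fix an integer $c\geq1+\|g_1\|_\infty$ and define
\begin{align}
\vx(t)&=\vx_0+ct\,\vv_{1,1}+\sum_{i=1}^d\sum_{j=0}^kg_i^{[j]}(t)\,\vv_{i,j},\nonumber\\
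\vu(t)&=c\,\mE\vv_{1,1}-\mA\vx_0-ct\,\mA\vv_{1,1}-\sum_{i=1}^dg_i^{[k]}(t)\,\mA\vv_{i,k}.\label{equ:Input}
\end{align}
Then $\vx(0)=\vx_0$. The terms with $j=0$ drop out of $\mE\vx$, so $\mE\vx\in\C^1$ and
\[
(\mE\vx)'=c\,\mE\vv_{1,1}+\sum_{i=1}^d\sum_{j=0}^{k-1}g_i^{[j]}\mA\vv_{i,j}=\mA\vx+\vu .
\]
Hence $\vu$ is admissible. The claims about its derivatives follow from \eqref{equ:Input}.

The definition of $\vx$ shows that $(t,\vg(t))$ computes $\vx(t)$. Conversely, among the entries of $\mQ^{-1}(\vx(t)-\vx_0)$ are $g_1(t),\dots,g_d(t)$ and $ct+g_1^{[1]}(t)$. The last of these is a computable function of $t$ with derivative at least $1$, so $t$ can be computed from its value. Thus $\vx(t)$ computes $(t,\vg(t))$. The final assertion follows because $\vx(t)\leT(t,K)$ always holds.
\end{IEEEproof}

\subsection{Solutions of general LDAEs}

We can now answer Question~\ref{que:main}.

\begin{theorem}
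\label{thm:Main}
Consider \eqref{equ:LDAE} on $[0,1]$ with computable $\mE,\mA,\vx_0$, where $\lambda\mE-\mA$ has full column rank for some $\lambda$. Let $k\geq1$.
\begin{enumerate}
\item If $\rho_k=0$, then the solution is a computable function for every $\vu\in\U_k$.
\item Let $\rho_k=1$. For every computable sequence $\{\tau_i\}$ in $(0,1)$, there is a $\vu\in\U_k$ for which every $\tau_i$ is hard and the times that are not hard form a set of Hausdorff dimension zero. On the other hand, for every $\vu\in\U_k$, the solution is computable on a Cantor set in every interval.
\item If $\rho_k\geq2$, then there is a $\vu\in\U_k$ with $\vu^{(k)}\in\W$ for which every $t\in(0,1)$ is hard. In particular,
\[
\vx(t)\notin\RNc^n\qquad\text{for all }t\in(0,1),
\]
and one oracle machine decides the halting problem from any one of these states.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Statement 1) is contained in Lemma~\ref{lem:Structure}. For the first half of 2), apply Lemma~\ref{lem:Transfer} with $d=1$ to the function from Lemma~\ref{lem:Signals}.2. For the second half, Lemma~\ref{lem:Structure} gives $\vx=\vy+g_1\vv_1$, and Lemma~\ref{lem:Limits}.1 applies to $g_1$. For 3), apply Lemma~\ref{lem:Transfer} with $d=2$ to the function from Lemma~\ref{lem:Signals}.1.
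\end{IEEEproof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:Main}, some admissible computable input has a non-computable solution if and only if $m\geq2$. Moreover, the following are equivalent.
\begin{enumerate}
\item $\rho_1\geq2$.
\item For some admissible computable input, $\vx(t)\notin\RNc^n$ for all $t\in(0,1)$.
\item For some admissible computable input, $\vx(t)\notin\RNc^n$ for all computable $t\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The existence statements follow from Theorem~\ref{thm:Main} with $k=1$. For the converses, use Lemma~\ref{lem:Structure} with $k=0$. If $m\leq1$, it shows that $\vx$ is computable. If $\rho_1=1$, it combines with Lemma~\ref{lem:Limits}.1 to give a computable $t\in(0,1)$ with $\vx(t)\in\RNc^n$.
\end{IEEEproof}

The largest order of smoothness that allows a non-computable solution is $k=m-1$. At this order the picture can be refined.

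\begin{theorem}
\label{thm:Regularity}
Under the assumptions of Theorem~\ref{thm:Main}, let $m\geq2$, and let $\{\tau_i\}$ be a computable sequence in $(0,1)$. All inputs below belong to $\U_{m-1}$.
\begin{enumerate}
\item There is an input for which $\vu^{(m-1)}$ is absolutely continuous and lies in $\W\cap H^{1/2}_{\mathrm c}$, and for which every $\tau_i$ is hard.
\item If $\vu^{(m-1)}\in H^s$ with $0<s\leq1/2$, the times that are not easy form a set of dimension at most $1-2s$. If $\vu^{(m-1)}$ has bounded variation, they form a set of dimension zero. In both cases, the solution is computable on a Cantor set in every interval. If $\vu^{(m-1)}\in H^s$ with $s>1/2$, the solution is computable.
\item For every computable $s\in(0,1/2)$, there is an input with $\vu^{(m-1)}\in H^s_{\mathrm c}$ for which every $\tau_i$ is hard and the times that are not easy have dimension exactly $1-2s$ in every interval.
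\item There is an input with $\vu^{(m-1)}\in\W$ for which every $\tau_i$ and Lebesgue almost every time is hard. If $\rho_{m-1}=1$, then for every input with $\vu^{(m-1)}\in\W$, the times that are easy and not hard have dimension one in every interval.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Since $\rho_{m-1}\geq1$, Lemma~\ref{lem:Transfer} applies with $k=m-1$ and $d=1$. Applied to items 4), 5) and 3) of Lemma~\ref{lem:Signals}, it gives statement 1), the input and the lower bound in 3), and the first half of 4), respectively. For 3), recall that a hard time outside $\K$ is not easy.

For the remaining claims, put $\vg=\vu^{(m-1)}$. By Lemma~\ref{lem:Structure}, $\vg$ has a computable primitive and $\vx=\vy+\mM\vg$. So every time in $\Easy(\vg)$ is easy. If $\vg\in H^s$ with $0<s\leq1$, Parseval's identity gives
\[
\int_0^{1-h}|\vg(t+h)-\vg(t)|^2\d t\leq\sum_j4\sin^2(\pi jh)|\widehat\vg(j)|^2\leq4(\pi h)^{2s}\|\vg\|^2_{H^s}.
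\]
This is \eqref{equ:Modulus} with $p=2$ and $\sigma=2s$. For $s>1$, use $H^s\subset H^1$. A function of bounded variation satisfies \eqref{equ:Modulus} with $p=\sigma=1$. Now Lemma~\ref{lem:Limits}.3 yields 2) and the upper bound in 3).

Finally, if $\rho_{m-1}=1$, then $\mM=\vv\mathbf{c}^{\mathrm T}$ with computable vectors $\vv,\mathbf c$. Lemma~\ref{lem:Limits}.2, applied to $\mathbf c^{\mathrm T}\vg$, gives the second half of 4).
\end{IEEEproof}

\subsection{Discussion}

Theorem~\ref{thm:Regularity}.1 keeps all the regularity of the input in \cite{BPPF}. It replaces the single time $1/2$ by, for example, all rational or all algebraic times in $(0,1)$. By Theorem~\ref{thm:Regularity}.2, it cannot be extended to all computable times. In fact, absolute continuity and finite Dirichlet energy each confine the failure to a set of dimension zero. Table~\ref{tab} lists the worst case for each class.

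\begin{table}[ht]
\centering
\caption{Worst case for inputs in $\U_{m-1}$, $m\geq2$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Class of $\vu^{(m-1)}$ & $\rho_{m-1}=1$ & $\rho_{m-1}\geq2$\\
\midrule
continuous & hard outside an uncountable set of dimension $0$ & hard on $(0,1)$\\
$\W$ & hard outside a null set of dimension $1$ & hard on $(0,1)$\\
$H^s$, computable $s\in(0,1/2)$ & not easy on a set of dimension $1-2s$ & the same\\
$H^{1/2}$, or absolutely continuous & not easy on a dense set of dimension $0$ & the same\\
$H^s$ with $s>1/2$, or $\C^1$ & solution computable & the same\\
\bottomrule
\end{tabular}
\end{table}

The difference between one and two blocks has a simple cause. A rapidly oscillating scalar function passes through zero, and the mean value theorem lets an algorithm locate times at which the oscillations contribute almost nothing. With two blocks, the oscillation can be a rotation of constant length, and no such times exist.

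These results determine the possible size of the sets of hard and easy times. They do not characterize the sets themselves. Also, the positive statements assert that an algorithm exists for each fixed equation and input, and not that it can be found from them.

\section{Extensions and Further Discussions}
\label{sec:Extensions}

The notion of solution matters. The non-computable solutions of \cite{BPPF} are continuous but not continuously differentiable, and the same is true here. This cannot be avoided.

\begin{corollary}
If the solution for an admissible computable input is H\"older continuous, in particular if it is of class $\C^1$, then it is computable.
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:Structure}, the solution has a computable primitive. Apply Lemma~\ref{lem:Primitive}.
\end{IEEEproof}

In contrast, it does not help to restrict the running time needed to evaluate the input.

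\begin{proposition}
If $\mE,\mA,\vx_0$ are rational, the input in Theorem~\ref{thm:Main}.3 can be chosen polynomial-time computable in the sense of \cite{Ko}.
\end{proposition}

\begin{IEEEproof}
We use the notation of Section~\ref{sec:ProofSignals}. Let $\kappa(\nu)\geq\nu+1$ be the step at which a fixed machine, listing $a(0),a(1),\dots$ in unary, finishes printing $a(\nu)$. Replace the frequency $2^\nu$ in \eqref{equ:Rotation} by $2^{\kappa(\nu)}$. The proof of Lemma~\ref{lem:Signals}.1 is unchanged.

Integration by parts gives $\|(\chi\phi_\nu)^{[k]}\|_\infty=O(2^{-\kappa(\nu)})$, and $\kappa$ is strictly increasing. To evaluate $\vg^{[k]}=\sum_\nu w_\nu(\chi\phi_\nu)^{[k]}$ with error $2^{-M}$, it therefore suffices to keep the terms with $\kappa(\nu)\leq M+O(1)$. They are found by running the machine for that many steps. Each is an explicit combination of sines, cosines and a polynomial, with parameters of $O(M^2)$ bits, and can be evaluated in time polynomial in $M$. By the Appendix, the constant vectors in \eqref{equ:Input} can be chosen algebraic, and algebraic numbers are polynomial-time computable \cite{Ko}.
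\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:Signals}}
\label{sec:ProofSignals}

All five functions come from one series. Subsection~\ref{sub:Series} shows how to read $K$ from its values. Subsection~\ref{sub:Oscillating} inserts oscillating terms and proves items 1)--3). Subsection~\ref{sub:Peaks} inserts narrow peaks and proves items 4) and 5).

\subsection{A series that encodes the halting problem}
\label{sub:Series}

Put $w_\nu=4^{-a(\nu)^2}$ and $\chi(t)=\sin^2(\pi t)$.

\begin{lemma}
\label{lem:Coding}
Let $\{\phi_\nu\}_{\nu\in\NN}$ be a computable sequence of continuous $1$-periodic functions with values in $\RN^d$ such that, on $\TT$,
\begin{equation}
\label{equ:Conditions}
\|\phi_\nu\|_\infty\leq2^{a(\nu)}\qquad\text{and}\qquad\|\phi_\nu^{[1]}\|_\infty\leq2^{a(\nu)-\nu}.
\end{equation}
Put $S=\sum_\nu w_\nu\phi_\nu$ and $\vg=\chi S$. Then $\vg$ is continuous, vanishes at $0$, and has a computable primitive. If $t\in(0,1)$ and, for some $\nu_0$,
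\begin{equation}
\label{equ:Visible}
|\phi_\nu(t)|\geq2^{-a(\nu)}\qquad\text{for all }\nu\geq\nu_0,
\end{equation}
then $(t,\vg(t))$ computes $K$, by a machine that depends on $t$ only through $\nu_0$.
\end{lemma}

\begin{IEEEproof}
Since $a$ is injective, $\sum_\nu w_\nu\|\phi_\nu\|_\infty\leq\sum_{i\geq1}2^{i-2i^2}<\infty$. So $S$ is continuous. Since $w_\nu\|\phi_\nu^{[1]}\|_\infty\leq2^{-\nu}$, the primitive $S^{[1]}$ is computable. Hence so is $\vg^{[1]}=\chi S^{[1]}-(\chi'S^{[1]})^{[1]}$.

Let $t$ satisfy \eqref{equ:Visible}, and put $S_R=\sum_{\nu<R}w_\nu\phi_\nu$. For $R\geq\nu_0$, let $b=\min\{a(\nu):\nu\geq R\}\geq1$. In the tail $S(t)-S_R(t)$, the term with $a(\nu)=b$ has norm at least $2^{-2b^2-b}$. The other terms have total norm at most
\[
\sum_{i>b}2^{i-2i^2}\leq2\cdot2^{(b+1)-2(b+1)^2}=2^{-2b^2-3b}\leq\tfrac14\,2^{-2b^2-b}.
\]
Therefore
\begin{equation}
\label{equ:Tail}
|S(t)-S_R(t)|>\tfrac12\,2^{-2b^2-b}.
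\end{equation}
As $\chi(t)>0$, the pair $(t,\vg(t))$ computes $S(t)$ and all $S_R(t)$. Given $i\geq1$, search for an $R\geq\nu_0$ with $|S(t)-S_R(t)|<\frac12 2^{-2i^2-i}$. The search ends because $S_R(t)\to S(t)$. For this $R$, \eqref{equ:Tail} forces $b>i$. So $i\in K$ if and only if $i$ is among $a(0),\dots,a(R-1)$.
\end{IEEEproof}

Multiplication by $\chi=\frac12-\frac12\cos(2\pi\,\cdot)$ preserves absolute continuity, $\W$ and $H^s_{\mathrm c}$. Below it is thus enough to check these properties for $S$.

\subsection{Oscillating terms}
\label{sub:Oscillating}

In this subsection, $\phi_\nu$ is bounded by $1$, has period $2^{-\nu}$, and has mean zero. This implies \eqref{equ:Conditions}.

\emph{Item 1).} Take
\begin{equation}
\label{equ:Rotation}
\phi_\nu(t)=\big(\cos(2\pi2^\nu t),\,\sin(2\pi2^\nu t)\big)^{\mathrm T}.
\end{equation}
Then $|\phi_\nu(t)|=1$, so \eqref{equ:Visible} holds for all $t$ with $\nu_0=0$. Since $\sum_\nu w_\nu<\infty$, we have $S\in\W$.

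\emph{Item 2).} Let
\[
\beta_\nu(t)=\max\big\{-1,\min\{1,\,2^{2^\nu}\sin(2\pi2^\nu t)\}\big\},\qquad Z_\nu=\{t:|\beta_\nu(t)|\leq1/2\}.
\]
The function $\beta_\nu$ changes sign under a shift by $2^{-\nu-1}$, so it has mean zero. We have
\begin{equation}
\label{equ:Sine}
|\sin(2\pi2^\nu t)|\geq2\dist(2^{\nu+1}t,\ZN).
\end{equation}
Hence, modulo $1$, the closed set $Z_\nu$ is covered by $2^{\nu+1}$ intervals of length $2^{-2^\nu-\nu-2}$.

The shifts $\theta\in[0,1]$ with $\tau_i-\theta\in Z_\nu$ for some $i\leq\nu$ form a closed set of measure at most $\nu2^{-2^\nu-1}<1$. So a search finds a rational $\theta_\nu$ with $|\beta_\nu(\tau_i-\theta_\nu)|>1/2$ for all $i\leq\nu$. Put $\phi_\nu(t)=\beta_\nu(t-\theta_\nu)$.

Since $2^{-a(\nu)}\leq1/2$, condition \eqref{equ:Visible} holds at every $\tau_i$, and at every $t$ that lies in only finitely many of the sets $\theta_\nu+Z_\nu$. For every $\alpha>0$ we have $\sum_\nu2^{\nu}2^{-\alpha2^\nu}<\infty$. By the covering principle, the remaining times form a set of dimension zero.

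\emph{Item 3).} Now let $Z_\nu=\{t:|\sin(2\pi2^\nu t)|\leq2^{-a(\nu)}\}$. By \eqref{equ:Sine}, its measure modulo $1$ is at most $2^{-a(\nu)}$. Since $a(\nu)2^{-a(\nu)}<1$, a search as above finds a rational $\theta_\nu$ with $\tau_i-\theta_\nu\notin Z_\nu$ for all $i\leq a(\nu)$. Put $\phi_\nu(t)=\sin(2\pi2^\nu(t-\theta_\nu))$. Then $S\in\W$. Since $a(\nu)\to\infty$, condition \eqref{equ:Visible} holds at every $\tau_i$. Since $\sum_\nu2^{-a(\nu)}\leq1$, it holds almost everywhere by the Borel--Cantelli lemma.

\subsection{Narrow peaks}
\label{sub:Peaks}

Let $s\in(0,1/2]$ be computable. A $1$-periodic function $\phi$ with Lipschitz constant $L$ satisfies, for $R\geq1$,
\[
\sum_{|j|>R}(1+|j|)^{2s}|\widehat\phi(j)|^2\leq\frac2R\sum_jj^2|\widehat\phi(j)|^2\leq\frac{L^2}{R}.
\]
So if $\phi$ is computable and $L$ is known, its Fourier series converges effectively in $H^s$, and $\|\phi\|_{H^s}$ can be computed. The functions $\phi_\nu$ below have known Lipschitz constants and satisfy
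\begin{equation}
\label{equ:Small}
\|\phi_\nu\|_{H^s}\leq2^{a(\nu)-\nu}.
\end{equation}
This implies $S\in H^s_{\mathrm c}$. It also implies the second condition in \eqref{equ:Conditions}, because $\|\phi^{[1]}\|_\infty\leq\|\phi\|_2\leq\|\phi\|_{H^s}$.

\emph{Item 4).} We use a piecewise linear variant of the logarithmic peaks of \cite{BPPF}. For $l,L\geq1$, put
\[
\Delta_l(t)=\max\{0,1-2^l\dist(t,\ZN)\},\qquad \psi_L=\frac1L\sum_{l=1}^L\Delta_l .
\]
We have $\widehat\Delta_l(0)=2^{-l}$ and, for $j\neq0$,
\[
0\leq\widehat\Delta_l(j)=\frac{2^l\sin^2(\pi j2^{-l})}{\pi^2j^2}\leq\min\{2^{-l},2^l/j^2\}.
\]
Consequently $\psi_L\geq0$, $\|\psi_L\|_\W=\psi_L(0)=1$, and $\|\psi_L'\|_1\leq2$. Splitting the sum at $2^l=|j|$ gives $\sum_l\widehat\Delta_l(j)\leq4/|j|$ for $j\neq0$. Thus $(1+|j|)\widehat\psi_L(j)\leq8/L$ for all $j$, and
\[
\|\psi_L\|^2_{H^{1/2}}\leq\frac8L\sum_j\widehat\psi_L(j)=\frac8L .
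\]
With $L_\nu=8\cdot4^\nu$, define
\[
\phi_\nu(t)=\sum_{i=1}^{a(\nu)}\psi_{L_\nu}(t-\tau_i).
\]
Then $\|\phi_\nu\|_\infty\leq\|\phi_\nu\|_\W\leq a(\nu)$ and $\|\phi_\nu\|_{H^{1/2}}\leq a(\nu)2^{-\nu}$. So \eqref{equ:Conditions} and \eqref{equ:Small} hold with $s=1/2$. Moreover,
\[
\sum_\nu w_\nu\big(\|\phi_\nu\|_\W+\|\phi_\nu'\|_1\big)\leq3\sum_{i\geq1}i\,4^{-i^2}<\infty,
\]
so $S$ lies in $\W$ and is absolutely continuous. Finally, $\phi_\nu(\tau_i)\geq1$ as soon as $a(\nu)\geq i$, which gives \eqref{equ:Visible} at every $\tau_i$.

\emph{Item 5).} For rationals $0<b<b+r<1$ and $0<\lambda<1/2$, consider the self-similar Cantor set
\[
\Gamma=\Big\{b+r(1-\lambda)\sum_{l\geq0}\omega_l\lambda^l:\ \omega\in\{0,1\}^\NN\Big\},\qquad \alpha=\frac{\log2}{\log(1/\lambda)}.
\]
For each $l$, it is covered by $2^l$ intervals of length $r\lambda^l$ whose endpoints are rational points of $\Gamma$. Hence its distance function is computable from $b,r,\lambda$, and its $\epsilon$-neighborhood has measure $O(\epsilon^{1-\alpha})$.

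Effectively enumerate as $\Gamma_1,\Gamma_2,\dots$ all these sets with $\alpha<1-2s$, and put $F_\nu=\bigcup_{i=1}^{\nu+1}(\Gamma_i\cup\{\tau_i\})$. For fixed $\nu$, the measure $V(\epsilon)$ of the $\epsilon$-neighborhood of $F_\nu$ modulo $1$ is $o(\epsilon^{2s})$ as $\epsilon\to0$. For rational $\epsilon\in(0,1)$, let
\[
\phi_{\nu,\epsilon}(t)=\max\{0,1-\dist(t,F_\nu+\ZN)/\epsilon\}.
\]
Then $\|\phi_{\nu,\epsilon}\|_2^2\leq V(\epsilon)$ and $\|\phi_{\nu,\epsilon}\|_{H^1}^2\leq3V(\epsilon)\epsilon^{-2}$. H\"older's inequality for the Fourier coefficients gives
\[
\|\phi_{\nu,\epsilon}\|_{H^s}^2\leq\|\phi_{\nu,\epsilon}\|_2^{2-2s}\|\phi_{\nu,\epsilon}\|_{H^1}^{2s}\leq3V(\epsilon)\epsilon^{-2s}\longrightarrow0 .
\]
So a search finds an $\epsilon$ for which $\phi_\nu:=\phi_{\nu,\epsilon}$ has $H^s$-norm less than $2^{-\nu}$. Then \eqref{equ:Conditions} and \eqref{equ:Small} hold. Since $\phi_\nu=1$ on $F_\nu$, the set $\Hard(g)$ contains every $\tau_i$ and every $\Gamma_i$.

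Let $\mu$ be the image on $\Gamma_i$ of the fair coin measure, and let $\alpha_i$ be the exponent of $\Gamma_i$. The $2^l$ covering intervals have mass $2^{-l}$ and are separated by gaps of at least a constant times $\lambda^l$. So $\mu(J)\leq C|J|^{\alpha_i}$ for all intervals $J$. Each point of $\Gamma_i$ is computable from its digits $\omega$, so $\mu(\K)=0$ by Proposition~\ref{prop:Sacks}. The mass distribution principle gives $\dimH(\Gamma_i\setminus\K)\geq\alpha_i$. Every interval contains sets $\Gamma_i$ with $\alpha_i$ arbitrarily close to $1-2s$. This completes the proof of Lemma~\ref{lem:Signals}.

\section{Proof of Lemma~\ref{lem:Limits}}
\label{sec:ProofLimits}

Because $\vg^{[1]}$ is computable, the means of $\vg$ over intervals with rational endpoints are uniformly computable. For an interval $J\subset\TT$, put $D_J=|\langle\vg\rangle_{J^+}-\langle\vg\rangle_{J^-}|$. We prove the items in the order 1), 3), 2).

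\subsection{Cantor sets from an enumerable graph}

A \emph{box} is a product $J\times U$ of an open interval $J\subset(0,1)$ and an open cube $U\subset\RN^d$, both with rational vertices. The next lemma is a variant of the standard construction of computable points in recursively enumerable closed sets \cite{Weihrauch}.

\begin{lemma}
\label{lem:Graph}
Let $\vg\in\C(\TT,\RN^d)$. If the boxes that meet the graph of $\vg$ can be effectively enumerated, then $\vg$ is computable on a Cantor set in every interval $I\subset\TT$.
\end{lemma}

\begin{IEEEproof}
We assign to each binary word $\eta$ a box $J_\eta\times U_\eta$ that meets the graph. For the empty word, take any such box with $J_\eta\subset I$. By continuity, a box that meets the graph contains infinitely many points of it. So $J_\eta\times U_\eta$ contains the closures of two boxes that meet the graph, have diameter at most $2^{-|\eta|}$, and whose intervals have disjoint closures. Find two such boxes in the enumeration and assign them to $\eta0$ and $\eta1$.

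Along any $\omega\in\{0,1\}^\NN$, the boxes shrink effectively to a point. The graph is closed, so this point has the form $(\gamma(\omega),\vg(\gamma(\omega)))$. Thus $\gamma$ and $\vg\circ\gamma$ are computable, and $\gamma$ is injective.
\end{IEEEproof}

\emph{Item 1).} Let $g$ be scalar. A box $J\times U$ meets the graph if and only if $\langle g\rangle_{J'}\in U$ for some interval $J'\subset J$ with rational endpoints. One direction follows from continuity, and the other from the mean value theorem. This condition can be verified by search, so Lemma~\ref{lem:Graph} applies.

\subsection{Functions with an integral modulus of continuity}

\emph{Item 3).} Let $\vg_\nu$ be the step function that equals $\langle\vg\rangle_J$ on each dyadic interval $J$ of length $2^{-\nu}$. Then $\vg_\nu\to\vg$ uniformly, and $|\vg_{\nu+1}-\vg_\nu|=D_J/2$ on $J$. With $h=2^{-\nu-1}$, Jensen's inequality gives $D_J^p\leq h^{-1}\int_{J^-}|\vg(t+h)-\vg(t)|^p\d t$. Summing over these $J$ and using \eqref{equ:Modulus}, we obtain
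\begin{equation}
\label{equ:Dyadic}
\sum_{|J|=2^{-\nu}}D_J^p\leq2C\,2^{\nu(1-\sigma)} .
\end{equation}

It follows that $\|\vg_{\nu+1}-\vg_\nu\|_1\leq(2C)^{1/p}2^{-\nu\sigma/p}$, so $\vg_\nu\to\vg$ effectively in $L^1$. For a box $J\times U$, the function $\dist(\cdot,\RN^d\setminus U)$ is $1$-Lipschitz. Hence the numbers
\[
\int_J\dist\big(\vg(t),\RN^d\setminus U\big)\d t
\]
are uniformly computable. By continuity, such a number is positive exactly if the box meets the graph. So Lemma~\ref{lem:Graph} applies.

Suppose that $\sigma\leq1$, and let $\epsilon>0$ be rational. By \eqref{equ:Dyadic}, at most $2C\,2^{\nu(1-\sigma+p\epsilon)}$ dyadic intervals of length $2^{-\nu}$ satisfy $D_J>2^{-\epsilon\nu}$. By the covering principle, the points in infinitely many of these intervals form a set of dimension at most $1-\sigma+p\epsilon$. Let $t$ be irrational and outside this set. Then $t$ computes the sequence $\vg_\nu(t)$, and $|\vg(t)-\vg_\nu(t)|\leq C_t2^{-\epsilon\nu}$ for some integer $C_t$. So $t\in\Easy(\vg)$. Letting $\epsilon\to0$ gives the dimension bound.

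Suppose that $\sigma>1$, and put $\alpha=(\sigma-1)/p$. Then \eqref{equ:Dyadic} gives $\|\vg-\vg_\nu\|_\infty=O(2^{-\alpha\nu})$. So the oscillation of $\vg$ on every closed dyadic interval of length $2^{-\nu}$ is $O(2^{-\alpha\nu})$. Hence $\vg$ is H\"older continuous, and it is computable by Lemma~\ref{lem:Primitive}.

\subsection{Scalar functions in the Wiener algebra}

\emph{Item 2).} We choose a time by random bisection. At the few scales where $g$ oscillates strongly, we make a deterministic choice instead, which keeps the mean almost fixed.

Let $\delta_\nu$ be the maximum of $D_J$ over all intervals $J\subset\TT$ of length $2^{-\nu}$. This is a computable sequence. With $h=2^{-\nu-1}$, the Fourier series of $g$ gives
\[
\delta_\nu\leq\sum_{j\neq0}|\widehat g(j)|\,\frac{2\sin^2(\pi jh)}{\pi|j|h}\leq2\sum_{j\neq0}|\widehat g(j)|\min\Big\{\pi|j|h,\frac1{\pi|j|h}\Big\}.
\]
Summing over $\nu$ yields $\sum_\nu\delta_\nu\leq B:=8\|g\|_\W$. By computing $\delta_\nu$ accurately enough, we obtain a decidable set $\Lambda\subset\{1,2,\dots\}$ such that $\delta_\nu>\nu^{-1/2}$ for $\nu\in\Lambda$, and $\delta_\nu<2\nu^{-1/2}$ for all other $\nu\geq1$. Then, for $R\geq1$,
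\begin{equation}
\label{equ:Sparse}
\#(\Lambda\cap[1,R])\leq B\sqrt R\qquad\text{and}\qquad\sum_{\nu\geq R,\ \nu\notin\Lambda}\delta_\nu^2\leq\frac{2B}{\sqrt R}.
\end{equation}

Fix a closed interval $J_{\nu_0}\subset I$ of length $2^{-\nu_0}$, $\nu_0\geq1$, with rational endpoints. For $\omega\in\{0,1\}^\NN$, define nested closed intervals $J_\nu$ of length $2^{-\nu}$ as follows.
\begin{itemize}
\item If $\nu\notin\Lambda$, let $J_{\nu+1}$ be $J_\nu^-$ or $J_\nu^+$, according to the bit $\omega_\nu$.
\item If $\nu\in\Lambda$, let $J_{\nu+1}\subset J_\nu$ be the first interval of length $2^{-\nu-1}$ with rational endpoints, found by a fixed search, such that $|\langle g\rangle_{J_{\nu+1}}-\langle g\rangle_{J_\nu}|<2^{-\nu}$.
\end{itemize}
The search ends. Indeed, $\langle g\rangle_{J_\nu}$ is the average of the means over the two halves, so by the intermediate value theorem it equals the mean over some subinterval of half length. Rational subintervals close to that one qualify.

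Let $\gamma(\omega)$ be the common point of the $J_\nu$, and let $\mu$ be its distribution. The possible intervals $J_R$ have disjoint interiors. By \eqref{equ:Sparse}, each occurs with probability at most $2^{-R+\nu_0+B\sqrt R}$. Any interval of length $2^{-R}$ meets at most three of them. Hence, for every $\alpha<1$, there is a $C_\alpha$ with $\mu(J)\leq C_\alpha|J|^\alpha$ for all intervals $J$. In particular, $\gamma(\omega)$ is almost surely irrational. In that case, $\gamma(\omega)$ computes the sequence $\{J_\nu\}$.

Put $X_\nu=\langle g\rangle_{J_{\nu+1}}-\langle g\rangle_{J_\nu}$. By continuity,
\[
g(\gamma(\omega))-\langle g\rangle_{J_R}=\sum_{\nu\geq R}X_\nu .
\]
The terms with $\nu\in\Lambda$ contribute at most $2^{1-R}$. For $\nu\notin\Lambda$, we have $|X_\nu|\leq\delta_\nu$, and $X_\nu$ has conditional mean zero given the earlier bits. These terms are therefore orthogonal, and by \eqref{equ:Sparse} their sum has second moment at most $2B/\sqrt R$. For $R=2^{8i}$, Chebyshev's inequality shows that this sum exceeds $2^{-i}$ in absolute value with probability at most $2B\,4^{-i}$. By the Borel--Cantelli lemma, almost surely
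\[
\big|g(\gamma(\omega))-\langle g\rangle_{J_{R}}\big|\leq2^{-i}+2^{1-R}\qquad\text{for }R=2^{8i}\text{ and all large }i .
\]
Thus $\gamma(\omega)\in\Easy(g)$ almost surely. Since $\gamma(\omega)\leT\omega$, Proposition~\ref{prop:Sacks} shows that $\gamma(\omega)\notin\K$ almost surely. So $(I\cap\Easy(g))\setminus\K$ has full $\mu$-measure, and the mass distribution principle shows that its dimension is one. This completes the proof of Lemma~\ref{lem:Limits}.

\section{Conclusions}

For LDAEs with computable constant coefficients, computable initial values and a pencil of full column rank, the number of Jordan blocks at infinity of size at least two decides how badly computability can fail. With no such block, admissible computable inputs have computable solutions. With one, the state can compute the halting problem at all times outside a set of dimension zero, but it remains computable at a dense set of computable times. With two or more, it can compute the halting problem at every interior time. For index $m\geq2$, Sobolev regularity of order $s\in(0,1/2]$ of $\vu^{(m-1)}$ confines the failure to a set of dimension at most $1-2s$, and this bound is sharp for computable $s$.

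\appendix[Proof of Theorem~\ref{thm:Canonical}]

By Kronecker's theorem \cite[Chapter~XII]{Gantmacher}, real invertible matrices transform $\lambda\mE-\mA$ into a block diagonal pencil with blocks of four types:
\[
\lambda\mI-\mathbf J,\qquad \lambda\mN_\ell-\mI,\qquad \lambda[\mI_e\ \mathbf 0]-[\mathbf 0\ \mI_e],\qquad \lambda[\mI_e\ \mathbf 0]^{\mathrm T}-[\mathbf 0\ \mI_e]^{\mathrm T}.
\]
Here $\mathbf J$ is a real square matrix, and the third type has size $e\times(e+1)$ with $e\geq0$. The sizes $\ell$ are uniquely determined. Full column rank excludes the third type. In the first and fourth types, the coefficient of $\lambda$ is injective. Collecting these blocks into $(\mE_{\mathrm a},\mA_{\mathrm a})$ gives \eqref{equ:Canonical} over $\RN$.

Now fix $\mN$ and all matrix sizes. The existence of invertible $\mP,\mQ$, an injective $\mE_{\mathrm a}$ and an $\mA_{\mathrm a}$ satisfying \eqref{equ:Canonical} is a first-order statement about the entries of $\mE$ and $\mA$. By the Tarski--Seidenberg transfer principle \cite[Chapter~5]{BCR}, it holds in every real closed subfield of $\RN$ that contains these entries. The field $\RNc$ is real closed \cite{Rice}, which proves the theorem. If $\mE$ and $\mA$ are rational, the field of real algebraic numbers can be used instead.

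\end{document}
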